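\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[citecolor=blue, colorlinks=true, linkcolor=blue]{hyperref}

\setlist[enumerate]{label=\textnormal{(\alph*)}, itemsep=3pt, topsep=3pt}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathsf D}
\newcommand{\iI}{\mathcal I}
\newcommand{\kK}{\mathcal K}
\newcommand{\mM}{\mathcal M}
\newcommand{\oO}{\mathcal O}
\newcommand{\rR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
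\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Equilibrium with State-Dependent Discounting]
{Stationary Equilibrium and Pareto's Law with State-Dependent Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper determines the long-run behavior of the Aiyagari economy with random
discount factors. Households have CRRA utility, save in a riskless asset and
cannot borrow. Discount factors and labor endowments follow independent ergodic
finite Markov chains, at least one of them nondegenerate, and the only
restriction on patience is eventual discounting. We give a necessary and
sufficient condition for wealth to have a stationary distribution, determine
when that distribution has a Pareto tail and with what exponent, and prove that
a stationary general equilibrium exists. The usual generalization of
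$\beta R<1$ is neither necessary nor sufficient for stationarity, and it can
fail in every equilibrium. Without income risk, inequality survives as discount
shocks vanish. For any risk aversion and any fixed discount chain whose states
can all persist, the equilibrium income distribution converges to an exact
Pareto law with exponent equal to the reciprocal of the net capital share. If
mobility vanishes faster than the shocks and one state is most patient, the
limit is Ramsey's two-class society, with an explicit Pareto law among the
owners of capital.

\vspace{1em}
\noindent
\textbf{Keywords:} State-dependent discounting; wealth distribution; Pareto
tails; stationary equilibrium

\noindent
\textbf{JEL Classification:} C61, C62, D31, D52, E21
\end{abstract}

\maketitle

\section{Introduction}

Differences in patience are a standard explanation for differences in wealth.
\citet{ramsey} conjectured, and \citet{becker} proved, that when discount
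factors differ permanently, the most patient households own all capital in the
steady state. \citet{ks} let discount factors follow a Markov chain. They found
numerically that a little dispersion brings an incomplete markets model close
to the observed concentration of wealth. The device is now common in
quantitative work, a leading example being \citet{hks}.

When the discount factor is constant, the theory behind such computations rests
on one inequality. With income risk and gross interest rate $R$, wealth has a
stationary distribution if $\beta R<1$ and not otherwise \citep{aiyagari, cw}.
Aggregate saving explodes as $\beta R \uparrow 1$, and this yields a stationary
equilibrium \citep{acikgoz}. The same inequality prevents wealth from having a
heavier tail than income \citep{st}, which is one reason to make $\beta$ random.

\citet{sz} showed what replaces $\beta<1$ in dynamic programming when
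discounting depends on the state. For a finite Markov chain, their
\emph{eventual discounting} condition says that the spectral radius $r_\beta$
of the discount operator is below one. They apply it to the household problem
of \citet{hks} after assets have been confined to a finite grid. On a grid,
however, wealth cannot diverge and has no tail. The questions that motivate the
model therefore remain. What replaces $\beta R<1$? Does a stationary
equilibrium exist? How unequal is it?

We answer these questions for households with CRRA utility, a riskless asset
and no borrowing. Discount factors and endowments follow independent ergodic
finite Markov chains, subject to a mild nondegeneracy condition. Assets are
unbounded, the discount factor may exceed one in some states, and patience is
restricted only by $r_\beta<1$. There are four sets of results.

First, wealth has a stationary distribution if and only if a number
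$\lambda(R)$ is negative. This number is computed from a finite system of
equations that does not involve income. The stationary distribution is unique
and globally stable. Either all its moments are finite or it has a Pareto tail,
and we identify the two cases and the exponent (Theorems~\ref{t:stab}
and~\ref{t:tail}).

Second, a stationary general equilibrium exists for every degree of risk
aversion (Theorem~\ref{t:eq}). Independence of the two chains cannot simply be
dropped: with correlated shocks there may be no stationary equilibrium
(Proposition~\ref{p:level}).

Third, the natural analogue of $\beta R<1$, namely $R\,r_\beta<1$, is neither
necessary nor sufficient for stationarity. For monotone discount chains, which
include the usual discretizations of persistent autoregressions, it forces the
Pareto exponent to exceed the coefficient of relative risk aversion
(Proposition~\ref{p:mon}). Such a model with risk aversion $2$ and a realistic
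exponent near $1.5$ must violate it.

Fourth, we remove income risk and let the discount shocks vanish
(Theorem~\ref{t:lim}). The limiting economy is the Ramsey model with equally
patient households, where the steady state distribution of wealth is
indeterminate \citep{chatterjee}. Small shocks select one distribution. If the
discount chain is fixed and each of its states can persist, then income
relative to the wage satisfies
\begin{equation}\label{eq:pareto}
    \PP\{\text{income}/\text{wage} > x\} \to x^{-1/\alpha} \qquad (x > 1),
\end{equation}
where $\alpha$ is the net capital share. Risk aversion and the form of the
shocks drop out. If instead mobility between discount states vanishes faster
than the shocks, and a single state with population share $p$ is most patient,
then households in that state own all capital in the limit, as Ramsey
predicted. Their incomes are Pareto with exponent $1+p(1-\alpha)/\alpha$.

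The closest work on the household problem is \citet{mst}, who allow general
utility and random returns. In our setting their optimality theory requires
$R\,r_\beta<1$. They take prices as given, obtain stationarity under a further
sufficient condition, and bound the tail from below. Within that framework,
\citet{mt} derive the limiting marginal propensities to consume that appear
below, and \citet{hu} relates the tails of consumption and wealth. The general
optimality theory of \citet{sz} has been extended by \citet{psy} to discounting
that depends on actions.

On the equilibrium side, \citet{toda} proves that random discounting generates
Pareto tails in a Huggett economy with birth and death and without income risk,
where decision rules are linear. The spectral equation for the exponent comes
from that paper and \citet{bt}. \citet{gbt} use it for models with borrowing
constraints, by passing to an approximating linear problem. We prove that it is
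exact for the constrained model studied here. \citet{kz} ask who saves in a
steady state with random discounting, and \citet{cao} establishes existence of
recursive equilibria with aggregate shocks. We know of no earlier existence
theorem for stationary equilibrium in the present economy.

The mechanism behind \eqref{eq:pareto} is random growth with a reflecting
barrier, for which the link between the exponent and the mean is well known
\citep{gabaix}. \citet{mrr} obtain the reciprocal of the net capital share as a
Pareto exponent in a model where exogenous shocks dissipate fortunes. Here no
fortune is reset, and the law emerges from optimal saving against a borrowing
constraint.

Section~\ref{s:model} presents the model and the results on stability, tails
and equilibrium. Section~\ref{s:cond} examines the stability condition,
Section~\ref{s:small} treats small shocks, and Section~\ref{s:c} concludes.
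Proofs are in the appendix.

\section{An Economy with Random Discounting}\label{s:model}

Throughout, $r(M)$ is the spectral radius of a matrix $M$. Powers, logarithms
and products of vectors are taken coordinatewise. A stochastic matrix is
\emph{primitive} if it is irreducible and aperiodic.

\subsection{Framework}

There is a unit mass of households. Each has an idiosyncratic state
$Z_t=(D_t,E_t)$. The discount state $\{D_t\}$ is a Markov chain on a finite set
$\DD$, with primitive transition matrix $Q$ and stationary distribution $\pi$.
The endowment state $\{E_t\}$ is a finite Markov chain with primitive
transition matrix $P$. The discount factor is $\beta_t=\beta(D_t)>0$. The labor
endowment is $y_t=y(E_t)>0$, with stationary mean one and maximum $\bar y$.

A household chooses an adapted plan to maximize
\begin{equation}\label{eq:hh}
    \EE \sum_{t=0}^\infty B_t\, u(c_t)
    \quad \text{subject to} \quad
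    c_t + a_{t+1} = x_t := R a_t + y_t, \quad c_t, a_{t+1} \geq 0,
\end{equation}
where $B_t := \prod_{k=0}^{t-1}\beta_k$ and $u(c)=c^{1-\gamma}/(1-\gamma)$ with
$\gamma>0$, read as $\log c$ when $\gamma=1$. Since utility is homothetic, we
measure consumption $c_t$, assets $a_t$ and cash on hand $x_t$ in units of the
wage.

\subsection{Assumptions}

Let $L_\beta := \diag(\beta)Q$ and $r_\beta := r(L_\beta)$. Unless stated
otherwise, the next two assumptions are in force.

\begin{assumption}[Eventual Discounting]\label{a:ed}
    $r_\beta<1$.
\end{assumption}

\begin{assumption}[Idiosyncratic Risk]\label{a:risk}
    The chains $\{D_t\}$ and $\{E_t\}$ are independent, and at least one of the
    following holds:
    \begin{enumerate}[label=(\roman*)]
        \item $\beta$ is not constant and $Q$ has a strictly positive diagonal;
        \item $y$ is not constant and $P$ has a strictly positive diagonal.
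    \end{enumerate}
\end{assumption}

Conditions (i) and (ii) exclude cases like the riskless economy with
$\beta R=1$, in which every level of wealth is stationary.

\subsection{Optimality}

Define
\begin{equation*}
    \iI := \{R>0 : r_\beta R^{1-\gamma}<1\}
    \quad \text{and} \quad
    \rR := (0,1] \cup \iI .
\end{equation*}
The set $\iI$ is an open interval containing $1$ and $1/r_\beta$. If
$\gamma\geq1$, then $\rR=(0,\infty)$. If $\gamma<1$ and $R\notin\rR$,
attainable utility is infinite even without labor income \citep{toda}. We
therefore consider only $R\in\rR$.

For $R\in\iI$, let $b$ be the unique positive vector on $\DD$ that
solves\footnote{This equation appears in \citet{toda}, \citet{mt} and
\citet{swz}. Lemma~\ref{l:b} proves the facts about it that we use.}
\begin{equation}\label{eq:b}
    b = 1 + \left( R^{1-\gamma} L_\beta\, b^\gamma \right)^{1/\gamma}.
\end{equation}
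For $R\in\rR\setminus\iI$, set $b\equiv\infty$. In both cases put
\begin{equation*}
    G := R\,(1-1/b).
\end{equation*}
When $R\in\iI$, a household with no labor income has wealth--consumption ratio
$b(i)$ in state $i$, and its wealth grows by the factor $G(i)$. Rearranging
\eqref{eq:b} gives
\begin{equation}\label{eq:G}
    G^\gamma = \beta R\, \frac{Q b^\gamma}{b^\gamma} \qquad (R \in \iI).
\end{equation}

\begin{proposition}\label{p:hh}
    For each $R\in\rR$, problem \eqref{eq:hh} has a unique optimal plan. It
    takes the form $a_{t+1}=g(a_t,Z_t)$, where $g$ is continuous in $(a,R)$ and
    satisfies, for $z=(i,e)$ and $0 \leq a \leq a'$,
    \begin{equation}\label{eq:lip}
        0 \leq g(0,z) \leq \bar y
        \quad \text{and} \quad
        0 \leq g(a',z)-g(a,z) \leq G(i)\,(a'-a).
    \end{equation}
\end{proposition}

The proposition does not require $R\,r_\beta<1$. The slope bound in
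\eqref{eq:lip} holds at every level of wealth, which is what lets the behavior
of the rich control the stability of the whole distribution.

\subsection{Stability Results}

A \emph{stationary distribution} is an invariant probability measure for the
optimal process $\{(a_t,Z_t)\}$. Define
\begin{equation*}
    \lambda = \lambda(R) := \sum_{i \in \DD} \pi(i) \log G(i).
\end{equation*}

\begin{theorem}\label{t:stab}
    Let Assumptions~\ref{a:ed}--\ref{a:risk} hold and let $R\in\rR$.
    \begin{enumerate}
        \item If $\lambda<0$, there is exactly one stationary distribution
            $\mu_R$, and the law of $(a_t,Z_t)$ converges weakly to $\mu_R$
            from every initial condition.
        \item If $\lambda\geq0$, there is no stationary distribution.
        \item If $\lambda>0$, then $t^{-1}\log a_t\to\lambda$ almost surely
            from every initial condition.
    \end{enumerate}
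\end{theorem}

When $\beta$ is constant and $R\in\iI$, we have $G=(\beta R)^{1/\gamma}$, so
$\lambda<0$ reduces to $\beta R<1$.

To describe the tail of $\mu_R$, let
\begin{equation*}
    M_s := \diag(G^s)\,Q, \qquad \rho(s) := r(M_s), \qquad
    \zeta := \sup\{s>0 : \rho(s)<1\}.
\end{equation*}
A \emph{cycle} is a sequence $i_0,\ldots,i_n=i_0$ in $\DD$ with $n \geq 1$ and
$Q(i_k,i_{k+1})>0$ for all $k<n$. Its \emph{gain} is $\prod_{k<n}G(i_k)$, and
it is a \emph{growth cycle} if its gain exceeds one. When $Q$ has a strictly
positive diagonal, a growth cycle exists if and only if $\max G>1$.

\begin{theorem}\label{t:tail}
    Let Assumptions~\ref{a:ed}--\ref{a:risk} hold, with $R\in\rR$ and
    $\lambda<0$.
    \begin{enumerate}
        \item If there is no growth cycle, then $\zeta=\infty$ and all moments
            of wealth under $\mu_R$ are finite.
        \item If there is a growth cycle, then $\zeta$ is the unique positive
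            root of $\rho(s)=1$, and
            \begin{equation*}
                0 < \liminf_{x\to\infty} x^\zeta \mu_R\{a>x\}
                \leq \limsup_{x\to\infty} x^\zeta \mu_R\{a>x\} < \infty .
            \end{equation*}
            The two limits coincide if the logarithms of the gains of cycles
            are not all integer multiples of a single number.
    \end{enumerate}
\end{theorem}

Together, the two theorems show that
\begin{equation}\label{eq:mean}
    \text{a stationary distribution with finite mean exists}
    \iff \rho(1)<1.
\end{equation}

\subsection{General Equilibrium}

Output per worker is $f(K)$, where $f\colon(0,\infty)\to(0,\infty)$ is
continuously differentiable and strictly concave, with $f'(0+)=\infty$ and
$f'(\infty)=0$. Capital depreciates at rate $\delta\in(0,1]$. Prices are
\begin{equation*}
    R = 1-\delta+f'(K) \quad \text{and} \quad w = f(K)-Kf'(K).
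\end{equation*}
A \emph{stationary equilibrium} is a capital stock $K>0$ such that $R\in\rR$,
together with a stationary distribution $\mu$ at $R$ that satisfies
$w\int a\,d\mu=K$.

\begin{theorem}\label{t:eq}
    Under Assumptions~\ref{a:ed}--\ref{a:risk}, a stationary equilibrium exists
    for every $\gamma>0$. In every stationary equilibrium, $\lambda<0$ and
    $\zeta>1$. If $\gamma\leq1$ and $f(K)=K^\theta$ with $\theta \in (0,1)$,
    the equilibrium is unique.
\end{theorem}

The uniqueness statement extends a result of \citet{light} to random
discounting. Some restriction is needed for it, since steady states can be
multiple even with constant $\beta$ \citep{walsh}.

The next result shows that arbitrarily heavy tails, up to the limit set by a
finite mean, occur in equilibrium whatever the income process.

\begin{corollary}\label{c:zipf}
    Let Assumptions~\ref{a:ed}--\ref{a:risk} hold with condition
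    \textnormal{(i)}, and let $f(K)=K^\theta$. For each $s>1$ there is a
    $\bar\theta<1$ such that, if $\bar\theta<\theta<1$, wealth has a Pareto
    tail with $1<\zeta<s$ in every stationary equilibrium.
\end{corollary}

\section{The Stability Condition}\label{s:cond}

Taking logarithms in \eqref{eq:G} and averaging over the stationary chain gives
\begin{equation}\label{eq:ent}
    \gamma\lambda = \EE \log(\beta_t R)
    + \EE \left[ \log \EE_t\, b(D_{t+1})^\gamma - \log b(D_{t+1})^\gamma \right]
    \qquad (R \in \iI).
\end{equation}
The second term is nonnegative by Jensen's inequality. It represents
precautionary saving against changes in one's own patience. Unlike saving
against income risk, this motive does not fade as wealth grows. We now compare
$\lambda<0$ with $R\,r_\beta<1$.

\subsection{Connection to Spectral Radii}

Call the discount process \emph{monotone} if $\DD=\{1,\ldots,N\}$ with
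$N\geq2$, the vector $\beta$ is strictly increasing, and $Qv$ is nondecreasing
whenever $v$ is. Independent draws are monotone. So are the Tauchen and
Rouwenhorst discretizations of a positively autocorrelated AR(1) process, in
levels or in logs.

\begin{proposition}\label{p:mon}
    If the discount process is monotone, then $\rho(\gamma)<R\,r_\beta$ for all
    $R\in\iI$. In particular, $\lambda<0$ and $\zeta>\gamma$ for all
    $R\leq1/r_\beta$, and also for all $R$ slightly above $1/r_\beta$.
\end{proposition}

Thus $R\,r_\beta<1$ is not necessary for stationarity. Imposing it can also
exclude all equilibria. If the discount process is monotone with a strictly
positive diagonal, $\gamma>1$ and $f(K)=K^\theta$, then Corollary~\ref{c:zipf}
with $s=\gamma$ shows that, for $\theta$ near one, every stationary equilibrium
has $R\,r_\beta>1$.

\subsection{Alternative Discount Specifications}

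Many studies place the shock on the level of utility. Let $\{S_t\}$ be
independent and uniformly distributed on two distinct positive values, each
draw being observed one period in advance. Set
\begin{equation}\label{eq:level}
    D_t=(S_t,S_{t+1}) \quad \text{and} \quad
    \beta_t = \bar\beta\, S_{t+1}/S_t, \quad \text{where } 0<\bar\beta<1 .
\end{equation}
Then $r_\beta=\bar\beta$, so the shocks have no effect on eventual discounting
\citep[cf.][Section~6.1]{sz}. They do affect the long run.

\begin{proposition}\label{p:level}
    Let discounting be given by \eqref{eq:level}.
    \begin{enumerate}
        \item If Assumption~\ref{a:risk} holds, then $a_t\to\infty$ almost
            surely for all $R$ near $1/r_\beta$, including values with
            $R\,r_\beta<1$.
        \item If Assumption~\ref{a:risk} is dropped and $y_t$ is proportional
            to $S_t^{1/\gamma}$, then no stationary equilibrium exists.
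    \end{enumerate}
\end{proposition}

\section{Small Discount Shocks}\label{s:small}

In this section $y\equiv1$, so households differ only in their histories of
patience. Fix $\bar\beta, \bar\kappa\in(0,1)$, a nonconstant vector $\chi$ on
$\DD$, and an irreducible stochastic matrix $Q_0$ with stationary distribution
$\pi$. Consider the economies
\begin{equation}\label{eq:small}
    \beta = \bar\beta \exp(\eps\chi), \qquad
    Q = (1-\kappa)I + \kappa Q_0, \qquad 0<\kappa\leq\bar\kappa .
\end{equation}
Here $\eps>0$ measures the size of the shocks and $\kappa$ measures mobility.
Every irreducible matrix with a strictly positive diagonal has this form, and
Assumptions~\ref{a:ed}--\ref{a:risk} hold when $\eps$ is small.

Let $\bar R=1/\bar\beta$, and let $\bar K$ and $\bar w$ be the associated
capital stock and wage. The net capital share in this Ramsey steady state is
\begin{equation*}
    \alpha := \frac{(\bar R-1)\bar K}{\bar w+(\bar R-1)\bar K} .
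\end{equation*}
The income of a household relative to the wage is $X := 1+(R-1)a$.

\begin{theorem}\label{t:lim}
    Let $y\equiv1$ and $\gamma>0$. Take a sequence of economies
    \eqref{eq:small} with $\eps\to0$, and any stationary equilibrium of each.
    Suppose that one of the following holds:
    \begin{enumerate}
        \item $\kappa/\eps\to\infty$, in which case set $p:=1$;
        \item $\kappa/\eps\to0$ and $\chi$ has a unique maximizer $i^*$, in
            which case set $p:=\pi(i^*)$.
    \end{enumerate}
    Then $K\to\bar K$,
    \begin{equation*}
        \zeta \to \bar\zeta := 1 + p\,\frac{1-\alpha}{\alpha},
        \quad \text{and} \quad
        \PP\{X>x\} \to p\, x^{-\bar\zeta} \;\text{ for all } x>1 .
    \end{equation*}
    In case \textnormal{(b)}, the share of capital owned by households in state
    $i^*$ tends to one.
\end{theorem}

Case (a) includes fixed $\kappa$ and gives \eqref{eq:pareto}. The limit
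describes the whole distribution, not only its tail. The reason that the shocks
drop out is that the interest rate adjusts. Away from the borrowing constraint,
$\log X$ is nearly a random walk, and its stationary distribution depends only
on the ratio of drift to variance. Smaller shocks reduce the variance, and
market clearing then reduces the drift in the same proportion.

\begin{example}
    With $f(K)=K^{0.36}$, $\delta=0.025$ and $\bar\beta=0.99$, we have
    $\alpha\approx0.139$. The exponent is about $7.2$ in case (a). In case (b)
    with $p=0.1$, the share of the most patient type in \citet{ks}, it is about
    $1.6$. Their calibration has income risk and lies between the two regimes,
    so these numbers only indicate magnitudes.
\end{example}

\section{Conclusion}\label{s:c}

For CRRA households facing independent, nondegenerate finite Markov shocks to
patience and income, eventual discounting is enough for a stationary
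equilibrium to exist. Stability and inequality are governed by the growth
factors $G$, and the spectral radius of the discount operator does not
determine either of them. Without income risk, vanishing discount shocks select
a Pareto law among the steady states of the Ramsey model.

We have not treated random returns, other utility functions, or the regime of
Section~\ref{s:small} in which $\kappa$ and $\eps$ have the same order. In view
of Proposition~\ref{p:level}, it would also be useful to know how much
correlation between patience and income is compatible with equilibrium.

\appendix

\section{Remaining Proofs}

Below, $C$ and $\nu$ denote large and small positive constants that may change
from line to line.

\subsection{Proofs for Section~\ref{s:model}}

\subsubsection{Optimality}

This subsection does not use Assumption~\ref{a:risk}. We let $\beta$ and $y$ be
positive functions of an arbitrary finite primitive chain $\{Z_t\}$, define
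$L_\beta$ and $b$ on its state space, and assume $r_\beta<1$. Let $h$ be a
positive vector with $L_\beta h=r_\beta h$. In the model of the text, the
vectors $h$ and $b$ computed on $\DD$ solve the same equations on the product
space, so the definitions agree.

\begin{lemma}\label{l:b}
    Let $\Phi(b)$ be the right side of \eqref{eq:b}. For $R\in\iI$, the map
    $\Phi$ has a unique positive fixed point $b$, and
    $b_n:=\Phi^n(1)\uparrow b$. The vector $b$ is continuous in $R$, and
    $\min G>1$ for all $R$ near the upper end of $\iI$.
\end{lemma}

\begin{proof}
    Put $\varrho:=(r_\beta R^{1-\gamma})^{1/\gamma}<1$. The map $\Phi$ is order
    preserving, and $\Phi(kh^{1/\gamma})=1+\varrho kh^{1/\gamma}\leq
    kh^{1/\gamma}$ for large $k$, locally uniformly in $R$. Hence $b_n$
    increases to a fixed point $b$ that is locally bounded in $R$. If $b$ and
    $b'$ are any two positive fixed points and $k:=\max(b'/b)>1$, then
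    $b'\leq\Phi(kb)=kb-(k-1)$, which contradicts the definition of $k$. This
    gives uniqueness, and continuity follows from uniqueness and local
    boundedness.

    If $\gamma\geq1$, then $b$ is nonincreasing in $R$, so \eqref{eq:G} gives
    $\min G\to\infty$ as $R\to\infty$. If $\gamma<1$, then
    $k:=\min(b/h^{1/\gamma})$ satisfies $k\geq\min h^{-1/\gamma}+\varrho k$. As
    $R\uparrow\sup\iI$ we have $\varrho\uparrow1$, so $\min b\to\infty$ and
    $G\to\sup\iI>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hh}]
    We iterate on the Euler equation, as in \citet{coleman} and \citet{mst},
    but use monotonicity in place of contraction. For a positive vector $v$,
    write $\mM_z[v]:=(\EE_z\,v(Z_1)^{-\gamma})^{-1/\gamma}$. This map is order
    preserving, concave and homogeneous of degree one, hence superadditive.
    Given a continuous function $c(x,z)\in(0,x]$ that is nondecreasing in $x$,
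    set
    \begin{equation*}
        \Psi_c(a,z) := (\beta(z)R)^{-1/\gamma}\,
        \mM_z\big[c(Ra+y(\cdot),\cdot)\big] \qquad (a \geq 0).
    \end{equation*}
    Let $Tc(x,z)$ be the unique $k\in(0,x]$ with $k=\min\{x,\Psi_c(x-k,z)\}$.
    Thus $Tc=x$ when $x\leq\Psi_c(0,z)$, and $Tc=\Psi_c(a,z)$ when
    $x=a+\Psi_c(a,z)$. It follows that $Tc$ and $x-Tc$ are nondecreasing in
    $x$, and that $T$ is order preserving. Starting from $c^0(x,z)=x$, the
    sequence $c^n:=T^nc^0$ is therefore nonincreasing.

    \emph{Bounds.} Let $R\in\iI$, and suppose that the difference quotients of
    $c$ in $x$ are at least $1/b$. By superadditivity and \eqref{eq:b}, those
    of $\Psi_c$ in $a$ are at least
    \begin{equation*}
        (\beta(z)R)^{-1/\gamma} R\, \mM_z[1/b] = 1/(b(z)-1).
    \end{equation*}
    Hence those of $Tc$ are at least $1/b$.\footnote{The concavity of $\mM_z$
    also underlies the theorem of \citet{ck} on concave consumption functions.}
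    By induction, each $c^n$ has difference quotients in $[1/b,1]$. This holds
    trivially when $b\equiv\infty$. In particular,
    \begin{equation}\label{eq:low1}
        c^n(x,z) \geq x/b(z).
    \end{equation}
    Next, let $\underline c$ be a positive multiple of $h^{-1/\gamma}$ with
    $\underline c\leq y$. If $c\geq\min\{x,\underline c\}$, then
    $\Psi_c\geq(R\,r_\beta)^{-1/\gamma}\underline c$. By induction,
    \begin{equation}\label{eq:low2}
        c^n(x,z) \geq \min\{x,\underline c(z)\}
        \quad \text{whenever } R \leq 1/r_\beta .
    \end{equation}
    So, for every $R\in\rR$, the sequence $c^n$ converges locally uniformly to
    a positive function $c$ that obeys the same bounds and satisfies $c=Tc$.
    The function $g(a,z):=Ra+y(z)-c(Ra+y(z),z)$ satisfies \eqref{eq:lip}.

    \emph{Optimality.} Since $c=Tc$, the plan generated by $c$ satisfies
    \begin{equation}\label{eq:euler}
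        u'(c_t) \geq \beta_t R\, \EE_t\, u'(c_{t+1}),
        \quad \text{with equality if } a_{t+1}>0.
    \end{equation}
    Let $\{\hat c_t\}$ be any feasible plan with the same initial cash.
    Concavity, summation by parts and \eqref{eq:euler} give
    \begin{equation*}
        \EE \sum_{t=0}^n B_t\,[u(\hat c_t)-u(c_t)]
        \leq \EE \sum_{t=0}^n B_t\, u'(c_t)(\hat c_t-c_t)
        \leq \EE\, B_n u'(c_n)\, a_{n+1}.
    \end{equation*}
    We have $\EE B_n\leq Cr_\beta^n$. If $R\leq1$, then $x_n\leq C(1+n)$ under
    every plan, and $u'(c_n)\leq C$ by \eqref{eq:low2}. If $R>1$, then
    $\nu\leq x_n\leq CR^n$ under every plan, and \eqref{eq:low1} gives
    $u'(c_n)a_{n+1}\leq Cx_n^{1-\gamma}\leq C\max\{1,R^{1-\gamma}\}^n$. In both
    cases the right side above tends to zero. The same bounds on $x_n$ show
    that $\EE\sum_tB_tu(\hat c_t)^+<\infty$ for every plan, and $\{c_t\}$ is
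    bounded away from zero. Hence $\{c_t\}$ has finite utility and is optimal.
    Strict concavity makes it the only optimal plan.

    \emph{Continuity.} The last step applies to any fixed point of $T$ that
    satisfies \eqref{eq:low2} if $R\leq1$ and \eqref{eq:low1} if $R>1$, so
    there is only one such fixed point. If $R_n\to R \in \rR$, the
    corresponding consumption functions are $1$-Lipschitz, and each of their
    locally uniform subsequential limits is such a fixed point at $R$. Hence
    $g$ is continuous in $(a,R)$.
\end{proof}

\subsubsection{Preliminaries on Wealth Dynamics}

Assumption~\ref{a:risk} is now restored. Let $\varphi_s$ be the positive vector
with $M_s\varphi_s=\rho(s)\varphi_s$ and $\pi\varphi_s=1$. Since the Perron
root is simple, $\log\rho$ is real analytic, with value $0$ and derivative
$\lambda$ at $s=0$. It is convex by H\"older's inequality, because
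$\log\rho(s)=\lim_n n^{-1}\log\EE\prod_{t<n}G(D_t)^s$. A cycle with gain above
one implies $\rho(s)\to\infty$ as $s\to\infty$. A cycle with gain below one
implies the same as $s\to-\infty$.

If $R\leq1$, then $G<1$. So $R>1$ whenever $\lambda\geq0$ or a growth cycle
exists. For $R>1$, define human wealth and total wealth by
\begin{equation*}
    H(e) := \sum_{t\geq1} R^{-t}\, \EE_e\, y_t
    \quad \text{and} \quad W_t := x_t + H(E_t).
\end{equation*}
Then $W_t\geq\min y>0$, and $W_t-Ra_t$ is bounded.

\begin{lemma}\label{l:W}
    Let $R\in\rR$ with $R>1$. Then $c_t\leq W_t/b(D_t)$ and
    \begin{equation}\label{eq:W}
        W_{t+1} = G(D_t)\,W_t + \Delta_t + \xi_{t+1},
    \end{equation}
    where $\Delta_t \in [0,C]$ is known at date $t$ and $\xi_{t+1}$ is a
    function of $(E_t,E_{t+1})$ with $\EE_t\,\xi_{t+1}=0$. Under condition
    \textnormal{(ii)}, $\xi_{t+1}$ has positive conditional variance in some
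    endowment state. If there is a growth cycle, then for each $k$ there are
    $n$ and $\nu>0$ such that $\PP\{W_n>k\}\geq\nu$ from every initial
    condition.
\end{lemma}

\begin{proof}
    We claim that $c^n(x,z)\leq(x+H(e))/b_n(i)$ for $z=(i,e)$. This is clear
    for $n=0$. If it holds for $n$, then independence, Jensen's inequality and
    the identity $P(y+H)=RH$ give
    \begin{equation*}
        \Psi_{c^n}(a,z)
        \leq (\beta(i)R)^{-1/\gamma}\, \mM_z[Ra+y+H]\; \mM_z[1/b_n]
        \leq \frac{a+H(e)}{b_{n+1}(i)-1}.
    \end{equation*}
    Since $c^{n+1}\leq\Psi_{c^n}(x-c^{n+1},z)$, the claim holds for $n+1$.
    Letting $n\to\infty$ yields $c_t\leq W_t/b(D_t)$. The budget constraint now
    gives \eqref{eq:W} with
    \begin{equation*}
        \Delta_t := R\,[W_t/b(D_t)-c_t]
        \quad \text{and} \quad
        \xi_{t+1} := y_{t+1}+H(E_{t+1})-RH(E_t),
    \end{equation*}
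    and $\Delta_t\leq R\max H$ by \eqref{eq:low1}.

    Suppose that (ii) holds and $\xi$ vanishes on every possible transition.
    Transitions from a state to itself give $y+H=RH$. The remaining transitions
    then show that $H$ is constant, and hence so is $y$. This contradicts (ii).

    Finally, suppose there is a growth cycle. By primitivity, $\{D_t\}$ can
    reach its starting point in a fixed number of steps from any state, and
    then traverse it any number of times. Independently, $\{E_t\}$ can always
    make a transition with $\xi_{t+1}\geq0$. Along such a history,
    $W_n\geq(\min y)\prod_{t<n}G(D_t)$, which proves the last claim.
\end{proof}

By \eqref{eq:W}, the ratio $W_{t+1}/(G(D_t)W_t)$ equals $1+O(1/W_t)$ and is
bounded away from zero and infinity. Hence, for each real $s$, the process
$V^{(s)}_t:=W_t^s\,\varphi_s(D_t)$ satisfies
\begin{equation}\label{eq:drift}
    \EE_t\, V^{(s)}_{t+1} = \big[\rho(s)+O(1/W_t)\big]\, V^{(s)}_t .
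\end{equation}

\begin{lemma}\label{l:drift}
    Let $\{(a_t,Z_t)\}$ be stationary, and let $V_t=V(a_t,Z_t)$ be real valued
    with $V_1-V_0$ integrable. Then $\EE[V_1-V_0]=0$. If, in addition,
    $\EE_0V_1>V_0$ on $\{V_0>k\}$, then $\PP\{V_0>k\}=0$.
\end{lemma}

\begin{proof}
    For the first claim, truncate $V$ at $\pm n$ and use dominated convergence.
    For the second, apply the first to $(V-k)^+$. Its conditional expected
    increment is nonnegative everywhere and positive on $\{V_0>k\}$.
\end{proof}

\subsubsection{Stability and Tails}

\begin{proof}[Proof of Theorem~\ref{t:stab}]
    For (a) we use the backward construction of \citet{loynes}. Let $\{Z_t\}$
    be stationary and indexed by the integers. Consider assets at date $0$ when
    assets at date $-n$ are zero. By \eqref{eq:lip}, they are nondecreasing in
    $n$ and bounded by $\bar y\sum_{k\geq0}\prod_{j=1}^kG(D_{-j})$. This sum is
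    almost surely finite by the ergodic theorem, since $\lambda<0$. The limit
    depends only on past shocks, and its joint law with $Z_0$ is a stationary
    distribution. Now take any initial condition, and couple its exogenous
    chain with the stationary one so that they agree after a finite time. From
    then on, the gap between the two asset paths is multiplied by at most
    $G(D_t)$ in each period, so it tends to zero. This proves convergence, and
    hence uniqueness.

    For the remaining parts, note that the stationary flow $\pi(i)Q(i,j)$ can
    be written as a positive combination of cycles that includes any prescribed
    cycle. Thus $\lambda$ is a positive combination of their log gains. If
    $\lambda>0$, there is a growth cycle. If $\lambda=0$, either every cycle
    has gain one, or there are cycles with gains on both sides of one.

    Let $\lambda>0$. Choose $s<0$ and $\rho'$ with $\rho(s)<\rho'<1$. By
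    \eqref{eq:drift}, there is a $k>0$ such that $V^{(s)}_t/(\rho')^t$, stopped
    when $W_t\leq k$, is a nonnegative supermartingale. If $W_0$ is large
    enough, the maximal inequality shows that it is never stopped with
    probability at least $1/2$. On that event $V^{(s)}_t\to0$ almost surely, so
    $W_t\to\infty$. By Lemma~\ref{l:W}, $\PP\{W_t\to\infty\}$ is therefore
    bounded away from zero over all initial conditions. By L\'evy's zero--one
    law, it equals one. Then $\log(W_{t+1}/W_t)-\log G(D_t)\to0$, and the
    ergodic theorem gives (c). This also proves (b) when $\lambda>0$.

    Let $\lambda=0$, and suppose that a stationary distribution exists. First
    assume there are gains on both sides of one. Then $\log\rho$ is convex,
    analytic, nonconstant and minimized at zero, so $\rho(-1/2)>1$. Let $\psi$
    solve $\psi-Q\psi=\log G$, and put
    \begin{equation*}
        V_t := \log W_t + \psi(D_t) + V^{(-1/2)}_t .
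    \end{equation*}
    This process has bounded increments and differs from $\log W_t$ by a
    bounded amount. Its conditional expected increment is at least
    $\nu W_t^{-1/2}-C/W_t$, which is positive for large $W_t$. By
    Lemma~\ref{l:drift}, $W_t$ is bounded under the stationary distribution.
    This contradicts the last claim of Lemma~\ref{l:W}.

    Now assume that every cycle has gain one. If $Q$ had a strictly positive
    diagonal, then $G\equiv1$, so $b$ and $\beta$ would be constant. Hence (i)
    fails and (ii) holds. Since all gains are one, there is a positive vector
    $\varphi$ with $G(i)\varphi(j)=\varphi(i)$ whenever $Q(i,j)>0$. The process
    $V_t:=\varphi(D_t)W_t$ has increments
    $\varphi(D_{t+1})(\Delta_t+\xi_{t+1})$. They are bounded, have nonnegative
    conditional mean, and have positive conditional variance in some endowment
    state. The function $v\mapsto\sqrt{1+v^2}$ is Lipschitz, strictly convex
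    and increasing on $(0,\infty)$. So $\sqrt{1+V_t^2}$ has bounded increments
    with positive mean, contradicting Lemma~\ref{l:drift}.
\end{proof}

The next proof uses two known facts. Let $Y$ be a random variable that is
bounded below, and suppose that $\EE\,e^{sY}$ has abscissa of convergence
$\zeta\in(0,\infty)$. First, $\zeta$ is a singular point of this transform
\citep[Chapter~II, Theorem~5b]{widder}. Second, if the singularity is a simple
pole, then $e^{\zeta t}\,\PP\{Y>t\}$ is bounded away from zero and infinity as
$t\to\infty$. If the transform also extends analytically across every other
point of the line $\operatorname{Re}s=\zeta$, then $e^{\zeta t}\,\PP\{Y>t\}$
converges. This is the Tauberian theorem of \citet{gv} and \citet{nakagawa},
which \citet{bt} apply to Pareto exponents. Our comparison of \eqref{eq:W} with
its linear part follows the idea of \citet{goldie}.

\begin{proof}[Proof of Theorem~\ref{t:tail}]
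    Let $s>0$ and $\rho(s)<\rho'<1$. Since $a_{t+1}\leq G(D_t)a_t+\bar y$,
    \begin{equation}\label{eq:mom}
        \EE_t\, a_{t+1}^s\varphi_s(D_{t+1}) \leq \rho'\, a_t^s\varphi_s(D_t) + C.
    \end{equation}
    Starting from $a_0=0$ and using Theorem~\ref{t:stab}(a) and Fatou's lemma,
    we obtain $\int a^s\varphi_s\,d\mu_R\leq C/(1-\rho')$.

    If there is no growth cycle, products of $G$ along possible paths are
    bounded, so $\log\rho\leq0$ on $(0,\infty)$. A convex function that is
    bounded above on $(0,\infty)$ is nonincreasing there. As $\lambda<0$, it
    follows that $\rho(s)<1$ for all $s>0$. This proves (a).

    Suppose there is a growth cycle. By convexity, $\zeta$ is the only positive
    root of $\rho(s)=1$, and $\rho$ has a positive derivative there. Under
    $\mu_R$, we have shown that $\EE W_0^s<\infty$ for $s<\zeta$. If
    $\EE W_0^s<\infty$ for some $s>\zeta$, then \eqref{eq:drift} and
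    Lemma~\ref{l:drift} make $W_0$ bounded, contradicting Lemma~\ref{l:W}. So
    $\zeta$ is the abscissa of convergence for $Y=\log W_0$.

    For complex $s$, define row vectors $m(s)$ and $n(s)$ by
    \begin{equation*}
        m_j(s) := \EE\big[W_0^s;\, D_0=j\big], \qquad
        n_j(s) := \EE\big[W_1^s-(G(D_0)W_0)^s;\, D_1=j\big].
    \end{equation*}
    Stationarity gives $m(s)(I-M_s)=n(s)$ for $\operatorname{Re}s<\zeta$. By
    \eqref{eq:W}, the integrand in $n_j(s)$ is bounded in modulus by
    $CW_0^{\operatorname{Re}s-1}$, locally uniformly in $s$. So $n$ is analytic
    for $\operatorname{Re}s<\zeta+1$, and $\EE W_0^s=\sum_jm_j(s)$ extends
    meromorphically to that half plane, with poles only at zeros of
    $\det(I-M_s)$. The zero at $\zeta$ is simple, because the Perron root is
    simple and has nonzero derivative. Since $\zeta$ is a singular point, it is
    a simple pole. The Tauberian theorem gives the stated bounds for $W_0$, and
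    hence for $a_0$.

    If there is another pole $\zeta+\mathrm it$ with $t\neq0$, then
    $M_{\zeta+\mathrm it}$ has the eigenvalue $1=r(M_\zeta)$, and its entries
    have the same moduli as those of $M_\zeta$. By Wielandt's theorem
    \citep[Theorem~8.4.5]{hj}, there are numbers $d_j$ of modulus one with
    $G(j)^{\mathrm it}=d_j/d_k$ whenever $Q(j,k)>0$. Every log gain is then an
    integer multiple of $2\pi/t$, where $\pi$ here is the usual constant. This
    proves the last claim.
\end{proof}

\subsubsection{Equilibrium}

\begin{proof}[Proof of Theorem~\ref{t:eq}]
    Let $\oO$ be the set of $R\in\rR$ at which $\rho(1)<1$, and put
    $A(R):=\int a\,d\mu_R$ on $\oO$. The set $\oO$ is open and contains
    $(0,1]$. By \eqref{eq:mean}, every equilibrium has $R\in\oO$, so
    $\lambda<0$ and $\zeta>1$.

    By joint continuity of $g$, if $R_n\to R \in \rR$, then any weak limit of
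    stationary distributions at $R_n$ is stationary at $R$. We use this twice.

    First, $A$ is continuous on $\oO$. For $R<1$, the support of $\mu_R$ lies
    in $\{a\leq\bar y/(1-R)\}$. For $R\in\oO$ with $R\geq1$, choose $s>1$ with
    $\rho(s)<1$. Since $G$ is continuous in $R$, inequality \eqref{eq:mom}
    holds with the same $\varphi_s$, $\rho'$ and $C$ on a neighborhood of $R$.
    In both cases some moment of order above one is locally bounded. Tightness,
    uniqueness of $\mu_R$ and uniform integrability then give continuity.

    Second, by Lemma~\ref{l:b} there is a smallest $R^*>1$ in $\iI$ at which
    $\rho(1)=1$, and $(0,R^*)\subset\oO$. We claim that $A(R)\to\infty$ as
    $R\uparrow R^*$. Otherwise, tightness and Fatou's lemma would yield a
    stationary distribution at $R^*$ with finite mean, contradicting
    \eqref{eq:mean}.

    The ratio $K/w$ is a positive continuous function of $R$ on
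    $(1-\delta,\infty)$. As $R\downarrow1-\delta$, we have $K\to\infty$ and
    $K/w\geq K/f(K)\to\infty$, while $A$ stays bounded. Hence $A-K/w$ vanishes
    somewhere in $(1-\delta,R^*)$, and an equilibrium exists.

    For uniqueness, let $\gamma\leq1$ and $k\geq1$. If $c(kx,z)\leq kc(x,z)$
    for all $(x,z)$, then $\Psi_c(ka,z)\leq k\Psi_c(a,z)$, and so
    $Tc(kx,z)\leq k\,Tc(x,z)$. Thus every $c^n$ has this property. Mark objects
    at the interest rate $kR \in \rR$ with a tilde. If $\tilde c^n\leq c^n$,
    then
    \begin{equation*}
        \tilde\Psi_{\tilde c^n}(a,z) \leq k^{-1/\gamma}\,\Psi_{c^n}(ka,z)
        \leq k^{1-1/\gamma}\,\Psi_{c^n}(a,z) \leq \Psi_{c^n}(a,z),
    \end{equation*}
    so $\tilde c^{n+1}\leq c^{n+1}$. Hence $c(x,z)$ is nonincreasing in $R$,
    and $g(a,z)$ is nondecreasing in both $a$ and $R$. Comparing paths driven
    by the same shocks shows that $A$ is nondecreasing on $\oO$. When
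    $f(K)=K^\theta$, market clearing reads
    \begin{equation}\label{eq:cd}
        A(R) = \frac{\theta}{(1-\theta)(R-1+\delta)} .
    \end{equation}
    The right side is strictly decreasing in $R$, so the solution is unique.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:zipf}]
    Let $\kK$ be the set of $R\geq1$ in $\iI$ at which $\rho(s)\leq1$. It is
    compact by Lemma~\ref{l:b}. If $\rho(1)\geq1$ at some $R\in\kK$, convexity
    and analyticity force $\rho\equiv1$. Then all gains equal one, which is
    impossible under (i). So $\kK\subset\oO$, and $A$ is bounded on
    $(0,1]\cup\kK$. Any equilibrium with $\zeta\geq s$ has its interest rate in
    this bounded set, and \eqref{eq:cd} has no solution there when $\theta$ is
    near one.
\end{proof}

\subsection{Proofs for Section~\ref{s:cond}}

\begin{proof}[Proof of Proposition~\ref{p:mon}]
    Each $b_n$ is nondecreasing on $\DD$. By \eqref{eq:b}, $b$ is strictly
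    increasing, and so is $G$. The matrix $M_\gamma$ preserves positive
    nondecreasing vectors, so its Perron vector $\varphi:=\varphi_\gamma$ is
    nondecreasing. Since $\rho(\gamma)\varphi=G^\gamma Q\varphi$, it is
    strictly increasing. By Chebyshev's association inequality and
    \eqref{eq:G},
    \begin{equation*}
        RL_\beta(b^\gamma\varphi) = \beta R\, Q(b^\gamma\varphi)
        \geq \beta R\,(Qb^\gamma)(Q\varphi)
        = b^\gamma G^\gamma Q\varphi = \rho(\gamma)\, b^\gamma\varphi .
    \end{equation*}
    The inequality is strict in each row of $Q$ that has at least two positive
    entries, and such a row exists by primitivity. Multiplying by the left
    Perron vector of $L_\beta$ gives $R\,r_\beta>\rho(\gamma)$.

    It follows that $\rho(\gamma)<1$ for $1\leq R\leq1/r_\beta$ and, by
    continuity, slightly beyond. For $R<1$, the same holds because $G<1$.
    Finally, $\rho(\gamma)<1$ implies $\zeta>\gamma$ and, by convexity,
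    $\lambda<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:level}]
    The vector $h(S,S')=1/S$ satisfies $L_\beta h=\bar\beta h$, so
    $r_\beta=\bar\beta$.

    For (a), let $R=1/\bar\beta$. The first term in \eqref{eq:ent} is zero. The
    second is positive unless $b(S,S')$ does not depend on $S'$. In that case
    \eqref{eq:b} says that $v(S):=S^{1/\gamma}b(S)$ satisfies
    $v(S)=S^{1/\gamma}+v(S')/R$ for all $S$ and $S'$. Varying $S'$ shows that
    $v$ is constant, and varying $S$ then gives a contradiction. So $\lambda>0$
    at $R=1/\bar\beta$ and at nearby rates, and Theorem~\ref{t:stab}(c)
    applies.

    For (b), recall that Proposition~\ref{p:hh} was proved without
    Assumption~\ref{a:risk}. Take a stationary distribution at some $R\in\rR$.
    We show that $a_t=0$ almost surely, which rules out $K>0$. The process
    $N_t:=(c_t/y_t)^{-\gamma}$ is positive and bounded, and \eqref{eq:euler}
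    becomes
    \begin{equation*}
        N_t \geq \bar\beta R\, \EE_t N_{t+1},
        \quad \text{with equality if } a_{t+1}>0 .
    \end{equation*}
    Taking expectations gives $\bar\beta R\leq1$. Induction then shows that
    $c^n(y(z),z)=y(z)$ for all $n$ and $z$, so $\{a=0\}$ is absorbing. By
    stationarity, no mass enters this set from $\{a>0\}$.

    Suppose that $\{a>0\}$ has positive mass, and condition on it. This gives a
    stationary process along which the Euler equation always holds with
    equality. Hence $\bar\beta R=1$, and $\{N_t\}$ is a bounded stationary
    martingale, so it is constant over time. Thus $c_t=ky_t$ for all $t$, with
    $k$ known at date $0$. Since $R>1$, we have $R^{-t}a_t\to0$ in probability,
    and the budget constraint yields
    \begin{equation*}
        0 < a_0 = (k-1)\sum_{t\geq0} R^{-t-1} y_t .
    \end{equation*}
    The sum must then be known at date $0$. This is false, since
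    $\sum_{t \geq 2} R^{-t-1} y_t$ has positive variance and is independent of
    date $0$ information.
\end{proof}

\subsection{Proofs for Section~\ref{s:small}}

We prove Theorem~\ref{t:lim} in four steps. Limits are taken along the given
sequence, $\eps$ is small, and constants do not depend on $(\eps,\kappa)$.
Expectations refer to the stationary equilibrium, and primes denote next period
values. Besides the claims about $K$, $\zeta$ and ownership, we show that
\begin{equation}\label{eq:mellin}
    \EE X^s \to 1-p+\frac{p}{1-s/\bar\zeta} \qquad (0<s\leq1).
\end{equation}
This suffices. The case $s=1$ gives tightness of $X$ and uniform integrability
of $X^s$ for $s<1$. Every subsequential limit therefore has the same moments of
order $s\in(0,1)$ as the stated law, and these moments determine the law by
analytic continuation.

\subsubsection{Prices}

If $R\max\beta\leq1$, then $c^n(1,i)=1$ for all $n$ and $i$. The unique
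stationary distribution would have $a=0$, contradicting $K>0$. So
$R>1/\max\beta>1$, and $R\in\iI$. The vectors $b$ and $G$ have the same
maximizers and minimizers. Evaluating \eqref{eq:G} at those states gives
\begin{equation*}
    R\min\beta \leq G^\gamma \leq R\max\beta .
\end{equation*}
Since $\lambda<0$, we have $R\min\beta<1$. Hence
$\log(\bar\beta R)=O(\eps)$, and $|\log G|\leq C_0\eps$ for some constant
$C_0$. It follows that $K\to\bar K$ and $b=R/(R-G)\to1/(1-\bar\beta)$. Market
clearing gives
\begin{equation}\label{eq:mc}
    \EE X = 1+(R-1)K/w \to 1/(1-\alpha).
\end{equation}

\subsubsection{The Effect of the Borrowing Constraint}

Here $H=1/(R-1)$ and $W=RX/(R-1)$. Define $\omega=\omega(X,i)$ by
\begin{equation*}
    c = \frac{W}{b(i)\,(1+\omega)} .
\end{equation*}
By Lemma~\ref{l:W} and \eqref{eq:low1}, $0\leq\omega\leq1/(R-1)$. Also,
$\omega=(W-bc)/(bc)$ is nonincreasing in $X$, because $c$ has slope at least
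$1/b$. Since $W'=R(W-c)$,
\begin{equation}\label{eq:X}
    \frac{X'}{X} = \frac{G(i)+R\omega}{1+\omega},
    \quad \text{so} \quad
    0 \leq U := \log\frac{X'}{G(i)X} \leq C\omega .
\end{equation}
When $X'>1$, the Euler equation holds with equality. Using \eqref{eq:G}, it can
be written as
\begin{equation}\label{eq:omega}
    \left(1+\frac{R}{G(i)}\,\omega(X,i)\right)^{\gamma}
    = \sum_j \frac{Q(i,j)\,b(j)^\gamma}{(Qb^\gamma)(i)}\,
      \big(1+\omega(X',j)\big)^\gamma .
\end{equation}
The weights sum to one, so
$\omega(X,i)\leq(G(i)/R)\max_j\omega(X',j)$, where $G/R\to\bar\beta<1$. If
$\log X>kC_0\eps$ for an integer $k \geq 1$, then
$\log X'>(k-1)C_0\eps \geq 0$. By induction, $\omega\leq Ce^{-\nu k}$ whenever
$\log X>kC_0\eps$. With $\eta:=\sqrt\eps$, we conclude that
\begin{equation}\label{eq:far}
    \omega \leq \tau \;\text{ and }\; U \leq \tau
    \;\text{ on } \{X \geq e^\eta\},
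    \quad \text{where } \tau := e^{-\nu/\eta} = o(\eps^2).
\end{equation}
Since $X'$ is nondecreasing in $X$, we also have $U\leq3\eta$ on
$\{X<e^\eta\}$.

Case (b) requires a sharper bound. Suppose $X'\geq X\geq e^\eta$. Then
$\omega(X',i)\leq\omega(X,i)$, and the terms with $j\neq i$ in \eqref{eq:omega}
have total weight $O(\kappa)$. Hence
$(1+R\omega/G(i))^\gamma\leq(1+\omega)^\gamma+C\kappa\tau$, which gives
$\omega\leq C\kappa\tau$. Whether or not $X'\geq X$, it follows that
\begin{equation}\label{eq:fine}
    X' \leq \max\{1,G(i)\}\, e^{C\kappa\tau} X
    \quad \text{on } \{X\geq e^\eta\}.
\end{equation}

\subsubsection{Fast Mobility}

Let $\kappa/\eps\to\infty$. The argument is a version of the heavy traffic
method of \citet{kingman}. Put $\sigma:=\log G-\lambda$, so that $\pi\sigma=0$
and $\sigma=O(\eps)$. Write $\osc$ for the maximum minus the minimum. By
\eqref{eq:G} and $b=R/(R-G)$, we have $\osc\log\beta\leq C\osc\sigma$. Hence
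$\pi(\sigma^2)\geq\nu\eps^2$.

Let $\psi$ solve $(I-Q_0)\psi=\sigma$ with $\pi\psi=0$. The matrix $Q_0$ does
not increase the $L^2(\pi)$ norm and $Q_0\psi=\psi-\sigma$, so
$2\,\pi(\sigma\psi)\geq\pi(\sigma^2)$. As $\kappa\leq\bar\kappa<1$,
\begin{equation*}
    v := \frac{\pi(\sigma\psi)}{\kappa}-\frac{\pi(\sigma^2)}{2}
    \geq \nu\,\frac{\eps^2}{\kappa}.
\end{equation*}
We claim that, for each fixed $s>0$,
\begin{equation}\label{eq:exp}
    \varphi_s \to 1 \quad \text{and} \quad
    \log\rho(s) = s\lambda + s^2 v\,(1+o(1)).
\end{equation}
To see this, put $\Lambda:=\log\rho(s)-s\lambda=O(\eps)$. The eigenvector
equation is
\begin{equation*}
    (I-Q_0)\varphi_s = J\varphi_s,
    \quad \text{where} \quad
    J := (1-e^{\Lambda-s\sigma})/\kappa = O(\eps/\kappa).
\end{equation*}
The vector $\varphi_s$ is bounded because $\pi\varphi_s=1$, and $I-Q_0$ is
invertible on vectors with mean zero. So $\varphi_s-1=O(\eps/\kappa)$.
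Averaging the eigenvector equation under $\pi$ gives
\begin{equation}\label{eq:avg}
    \kappa\,\pi J = -\kappa\,\pi\big(J(\varphi_s-1)\big).
\end{equation}
The left side is $-\Lambda+O(\eps^2)$, so $\Lambda=O(\eps^2/\kappa)$. Therefore
\begin{equation*}
    J = s\sigma/\kappa+O(\eps^2/\kappa^2)
    \quad \text{and} \quad
    \varphi_s-1 = s\psi/\kappa+O(\eps^2/\kappa^2).
\end{equation*}
Expanding the left side of \eqref{eq:avg} to second order now gives
\begin{equation*}
    -\Lambda - s^2\pi(\sigma^2)/2
    = -s^2\pi(\sigma\psi)/\kappa + O(\eps^3/\kappa^2).
\end{equation*}
Since $\eps^3/\kappa^2=o(v)$, this proves \eqref{eq:exp}.

Put $\Theta:=v/|\lambda|$. Because $\rho(1)<1$, \eqref{eq:exp} gives
$\Theta\leq1+o(1)$, and hence $\tau=o(|\lambda|)$. Fix $s\in(0,1]$. The
conditional expectation of $(X')^s\varphi_s(D')$ is
$\rho(s)e^{sU}X^s\varphi_s(D)$, so stationarity implies
\begin{equation}\label{eq:bal}
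    \big(1/\rho(s)-1\big)\,\EE\big[X^s\varphi_s(D)\big]
    = \EE\big[(e^{sU}-1)\,X^s\varphi_s(D)\big].
\end{equation}
On $\{X<e^\eta\}$, the integrand on the right is $sU(1+o(1))$, uniformly. On
the complement, both the integrand and $U$ are at most $C\tau X$.
Lemma~\ref{l:drift}, applied to $\log X$, gives $\EE U=|\lambda|$. So the right
side of \eqref{eq:bal} is $s|\lambda|(1+o(1))$. Dividing by $s|\lambda|$ and
using \eqref{eq:exp}, we obtain
\begin{equation*}
    (1-s\Theta)\,\EE X^s \to 1 .
\end{equation*}
At $s=1$, this and \eqref{eq:mc} give $\Theta\to\alpha$, and \eqref{eq:mellin}
follows with $p=1$ and $\bar\zeta=1/\alpha$. Finally,
$\log\rho(s)/|\lambda|\to s(\alpha s-1)$ for each $s>0$, so $\zeta\to1/\alpha$.

\subsubsection{Slow Mobility}

Let $\kappa/\eps\to0$. Write $G_*:=G(i^*)$ and $q:=1-Q_0(i^*,i^*)>0$. Since
$G_*(1-\kappa q)\leq\rho(1)<1$, the number
\begin{equation*}
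    \Theta := \frac{\max\{0,\log G_*\}}{\kappa q}
\end{equation*}
is at most $1+o(1)$. By \eqref{eq:G}, $\gamma\log G=\log(\beta R)+O(\kappa)$.
Hence $\log G(i)\leq-\nu\eps$ for all $i\neq i^*$.

Put $\hat X:=\max\{X,e^\eta\}$. By \eqref{eq:far}, \eqref{eq:fine} and
monotonicity of $X'$ in $X$, there is a number $\hat G \geq 1$ with
$\log\hat G=\kappa q(\Theta+o(1))$ such that
\begin{equation*}
    \hat X' \leq \hat G\hat X \;\text{ if } D=i^*,
    \qquad
    \hat X'-e^\eta \leq e^{-\nu\eps}(\hat X-e^\eta) \;\text{ if } D\neq i^*.
\end{equation*}
Since $\EE\hat X'=\EE\hat X$, these bounds imply
\begin{equation*}
    (1-e^{-\nu\eps})\,\EE\big[\hat X-e^\eta;\,D\neq i^*\big]
    \leq (\hat G-1)\,\EE\hat X = O(\kappa).
\end{equation*}
As $\kappa/\eps\to0$, we obtain $\EE[\hat X-1;\,D\neq i^*]\to0$. The same holds
for $X$, $X'$ and $\hat X'$, all of which lie between $1$ and $\hat X$ on this
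event. Together with \eqref{eq:mc}, this proves the claim about ownership.

For $s\in(0,1]$, let $m(s):=\EE[X^s;\,D=i^*]$. Then
\begin{equation}\label{eq:m1}
    \EE X^s = 1-p+m(s)+o(1)
    \quad \text{and} \quad
    m(1) \to p+\frac{\alpha}{1-\alpha} .
\end{equation}
Stationarity and the identity $\sum_{i\neq i^*}\pi(i)Q_0(i,i^*)=pq$ give
\begin{equation*}
    m(s) = (1-\kappa q)\,\EE\big[(X')^s;\,D=i^*\big] + \kappa q\,(p+o(1)).
\end{equation*}
The same equation holds with $\hat X$ in place of $X$ on both sides, and
$\EE[\hat X^s;\,D=i^*]=m(s)+o(1)$. Inserting $\hat X'\leq\hat G\hat X$ into
that version and dividing by $\kappa q$ yields
\begin{equation*}
    (1-s\Theta)\,m(s) \leq p+o(1).
\end{equation*}
At $s=1$, this and \eqref{eq:m1} show that $\Theta$ is bounded away from zero,
so $\log G_*=\kappa q\Theta$. Inserting $X'\geq G_*X$ into the original version
then gives the reverse inequality. Thus $(1-s\Theta)m(s)\to p$. At $s=1$ we
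find $\Theta\to1/\bar\zeta$, and \eqref{eq:mellin} follows.

It remains to show that $\zeta\to\bar\zeta$. If $s>\bar\zeta$, then eventually
$\rho(s)\geq G_*^s(1-\kappa q)>1$. If $0<s<\bar\zeta$, choose
$0<\ell<1-s/\bar\zeta$, and let $\varphi$ equal $1$ at $i^*$ and $\ell$
elsewhere. Eventually,
\begin{equation*}
    (M_s\varphi)(i^*) = G_*^s\,[1-\kappa q(1-\ell)] < 1
    \quad \text{and} \quad
    (M_s\varphi)(i) \leq e^{-s\nu\eps}(\ell+\kappa) < \ell
    \;\text{ for } i \neq i^*.
\end{equation*}
Hence $\rho(s)<1$. This completes the proof of Theorem~\ref{t:lim}. \qed

\end{document}
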